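\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\tJ}{\tilde J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{On the Validity of Entropy Surrogates\\ in Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastICA method replaces entropy by a function of finitely many
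expectations $\Ex G_1(Y),\dots,\Ex G_I(Y)$. It has been asked whether a
better surrogate of this kind could avoid the known failures of the
method. We determine exactly which families $G_1,\dots,G_I$ admit a
continuous surrogate, strictly minimal at the Gaussian values, that
never prefers a mixture to all of the sources. Such a family must be
spanned by Hermite polynomials whose degrees are the gaps of a numerical
semigroup. If even one $G_i$ is not a polynomial, then suitable sources
place the global maximum of the fastICA contrast arbitrarily close to
any prescribed mixture. The same happens for every regular parametric
surrogate density with a non-polynomial score. Finally, a smooth
contrast can be free of spurious local maxima only if its leading term
at the Gaussian is that of a power of a single cumulant. Exactly three
fastICA contrasts are free of them.
\end{abstract}

\section{Introduction}

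Independent Component Analysis (ICA) recovers independent sources from
their linear mixtures by searching for the least Gaussian projections of
the whitened data. This works if the index of non-Gaussianity, or
contrast function, never rates a mixture above all of the sources. We
call such a contrast \emph{valid}. Negentropy and the absolute cumulants
are valid \citep{donoho,huber,comon}. However, negentropy is awkward to
estimate, and cumulants are sensitive to outliers.

The fastICA method \citep{hyv98,hyvoja} was designed as a compromise. It
records the expectations of finitely many slowly growing functions
$G_1,\dots,G_I$, and approximates the negentropy of the maximum entropy
density with these expectations. In practice one takes $I=1$, with
$G(x)=\log\cosh x$ or $G(x)=-e^{-x^2/2}$.

These two choices can fail. \citet{wei} found spurious solutions for
bimodal sources. \citet{miettinen} give Gaussian mixtures for which
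validity fails, and regard such cases as rare exceptions. Further
examples appear in \citet{jha} and \citet{laplante}, who propose the
Wasserstein distance as a replacement. In a related setting,
\citet{mathis} show that no single fixed nonlinearity makes the natural
gradient algorithm locally stable for all sources. As for local optima,
cumulants have no spurious ones \citep{delfosse,belkin}, whereas entropy
has some for strongly multimodal sources \citep{vrins}. The negative
results just listed concern a particular contrast or a single
nonlinearity. They leave open whether a better family of functions, or a
better way of combining them, would repair the method.

This question was raised by \citet{isv}. They show that fastICA misses
the structure of a Gaussian sample from which parallel bands have been
removed, and they attribute the error to the replacement of the true
density by a surrogate. They then ask whether a similar method could be
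built on a better surrogate density.

In this article we answer the question for all finite families of
functions of polynomial growth. There are four results.
\begin{enumerate}
\item Suppose that at least one $G_i$ is not a polynomial. Then, in every
dimension, the \emph{global} maximum of the contrast can be placed near
any prescribed mixture, up to the signs of its coefficients
(Theorem~\ref{thmAnywhere}). This applies to the fastICA contrast, to the
exact maximum entropy surrogate, and to regular parametric densities
fitted by maximum likelihood. The sources can be Gaussians with bands
removed and arbitrarily large negentropy. They can also be strongly
log-concave, so multimodality is not the cause.
\item If the $G_i$ grow at most quadratically, as fastICA assumes, no
other use of the marginal expectations helps. Every valid function of
them, with no regularity assumed, is constant near the Gaussian values
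(Theorem~\ref{thmFree} and Corollary~\ref{corConstant}).
\item The families which admit a continuous valid contrast with a strict
minimum at the Gaussian values are classified completely
(Theorem~\ref{thmClass}). For each $I$ they span one of finitely many
explicit spaces of polynomials.
\item A contrast with a non-zero Taylor term at the Gaussian has spurious
local maxima unless this term is a power of one Hermite coefficient
(Theorem~\ref{thmLocal}). This is a converse to the theorem of
\citet{delfosse}. In particular, the only fastICA contrasts without
spurious maxima are those given by $x^3$, $x^4$ and $x^5-10x^3$.
\end{enumerate}

The proofs use perturbations of the Gaussian along Hermite polynomials,
a familiar device in information theory \citep[see, for
example,][]{abbe}. The main new step is a vector-valued M\"untz argument.
It shows that mixing can amplify a perturbation, as seen through any
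finite family that contains a non-polynomial function.

Section~\ref{secContrast} introduces contrasts and the sources we use,
and Section~\ref{secSurrogates} describes the surrogates.
Section~\ref{secProofs} contains the four results. In
Section~\ref{secExample} we treat the fastICA iteration itself, and
Section~\ref{secConclusions} concludes.

\section{Negentropy and Contrast Functions}\label{secContrast}

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and law
$\gamma$. A \emph{source} is a real random variable with mean~$0$,
variance~$1$, a density, and finite moments of all orders. Whitened data
are an orthogonal image of a vector $S=(S_1,\dots,S_p)^\top$ of
independent sources. We work in the coordinates of $S$. The projections
are then $w^\top S$ for unit vectors $w$, and the correct directions are
the coordinate axes.

A source $Y$ with density $\varphi\rho$ has negentropy
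$J(Y)=\int\rho\log\rho\di\gamma$. A contrast $\tJ$ is any function of
the law of a source. It is \emph{valid} if, for all $p$, $S$ and $w$,
\begin{equation}\label{eqValid}
  \tJ(w^\top S)\le\max_i\tJ(S_i).
\end{equation}

Write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\gamma)$. The
orthonormal Hermite polynomials $\psi_k$ are defined by
$e^{tx-t^2/2}=\sum_k\psi_k(x)t^k/\sqrt{k!}$. Put $m_k(Y)=\Ex\psi_k(Y)$, so
that every source has $m_0=1$ and $m_1=m_2=0$. Multiplying generating
functions gives, in multi-index notation,
\begin{equation}\label{eqAddition}
  m_k(w^\top S)=\sum_{|\alpha|=k}\Bigl(\frac{k!}{\alpha!}\Bigr)^{1/2}
     \prod_{i=1}^p w_i^{\alpha_i}m_{\alpha_i}(S_i).
\end{equation}
For $a\in[-1,1]$ let $P_ah(x)=\Ex h(ax+\sqrt{1-a^2}\,Z)$. This operator
is a self-adjoint contraction of $L^2(\gamma)$, and $P_a\psi_k=a^k\psi_k$.

Let $L^2_0$ be the orthogonal complement of $\{1,x,x^2\}$. If
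$h_1,\dots,h_p\in L^2_0$ are bounded and $\tau$ is small, then the
$\varphi(1+\tau h_i)$ are densities of sources $S_i$. With independent
standard Gaussians $Z_i$, the density of $w^\top S$ divided by $\varphi$
is
\begin{equation}\label{eqLinear}
  \Ex\Bigl[\prod_i\bigl(1+\tau h_i(Z_i)\bigr)\Bigm|\sum_iw_iZ_i=x\Bigr]
  =1+\tau\sum_iP_{w_i}h_i(x)+O(\tau^2),
\end{equation}
uniformly in $x$ and $w$.

We often use the fact that a dense subspace of $L^2(\gamma)$ meets each
closed subspace of finite codimension in a dense subset of that subspace.
Thus $L^2_0$ contains a dense set of step functions (always with finitely
many steps), and a dense set of smooth compactly supported functions. For
$h$ of the second kind and small $\tau$, the function
$-\log(\varphi(1+\tau h))$ is smooth with second derivative at least
$1/2$. We call such sources \emph{strongly log-concave}.

Our other class of sources is modelled on the example of \citet{isv}. For
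$L>0$, a source is \emph{$L$-banded} if its density is
$e^L\varphi\mathbf 1_B$ for a finite union of intervals $B$. It is a
Gaussian conditioned to avoid finitely many bands, and its negentropy is
exactly~$L$.

\begin{lemma}\label{lemBands}
Let $S_1,\dots,S_p$ be independent sources with densities
$\varphi\rho_i$, where the $\rho_i$ are step functions with values in
$[0,e^L]$. Let $F_1,\dots,F_r\in L^1(\gamma^{\otimes p})$. Then there are
vectors $S^{(n)}$ of independent $L$-banded sources such that
\begin{enumerate}
\item[(a)] $\Ex F_j(S^{(n)})=\Ex F_j(S)$ for all $j$ and $n$;
\item[(b)] $S^{(n)}\to S$ in distribution;
\item[(c)] for each $\varepsilon>0$, $J(w^\top S^{(n)})\to J(w^\top S)$
uniformly over unit vectors with $\|w\|_\infty\le1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A banded source again satisfies the hypothesis. It therefore suffices to
replace $S_1$ alone, since we can then treat the other coordinates in
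turn and pass to a diagonal sequence.

We use the theorem of \citet{sw}: given finitely many finite non-atomic
measures on an interval and $\theta\in[0,1]$, some finite union of
subintervals receives the fraction $\theta$ of each measure. The total
mass, the first two moments of $S_1$ and the $\Ex F_j(S)$ all have the
form $\int\rho_1g\di\gamma$ with $g\in L^1(\gamma)$. Divide $\R$ into
finitely many intervals of $\gamma$-measure at most $1/n$ on which
$\rho_1$ is constant. On each, apply the theorem to the measures
$g^\pm\gamma$ with $\theta=e^{-L}\rho_1$. Let $B$ be the union of the
resulting sets. Then $e^L\varphi\mathbf 1_B$ is the density of a source
and (a) holds. Each interval keeps its mass, so the distribution function
changes by at most $e^L/n$. This gives (b).

For (c), let $w^{(n)}\to w$ with $\|w\|_\infty\le1-\varepsilon$. Choose
$i\ge2$ with $w_i\ne0$. The density of $w^{(n)}_iS_i$ converges in
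$L^1(\R)$, and convolution with a fixed density turns weak convergence
into $L^1$ convergence. Hence the densities of $w^{(n)\top}S^{(n)}$ and
$w^{(n)\top}S$ both converge in $L^1$ to that of $w^\top S$. Their ratios
to $\varphi$ are at most $e^{pL}$, so the negentropies converge too.
Compactness gives uniformity.
\end{proof}

The densities of the $S^{(n)}$ with respect to $\gamma^{\otimes p}$ are
uniformly bounded. So (b) also gives $\Ex F(S^{(n)})\to\Ex F(S)$
uniformly for $F$ in any compact subset of $L^1(\gamma^{\otimes p})$.

\section{Surrogates of fastICA Type}\label{secSurrogates}

The following assumption is in force throughout. Functions which agree
almost everywhere are identified.

\begin{assumption}\label{asG}
The nonlinearities $G=(G_1,\dots,G_I)^\top$, $I\ge1$, are measurable and
of at most polynomial growth. The functions $1,x,x^2,G_1,\dots,G_I$ are
linearly independent.
\end{assumption}

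We write $V$ for the span of these $I+3$ functions, and
\[
  c(Y)=\Ex G(Y)-\Ex G(Z)\in\R^I,\qquad g_k=\ip{\psi_k}{G}\in\R^I.
\]
Another choice of $G$ with the same $V$ changes $c$ by an invertible
linear map.

\begin{definition}\label{defRegular}
A contrast $\tJ$ is a \emph{regular surrogate} with nonlinearities $G$ if
there are a norm $N$ on $\R^I$ and $\delta>0$ such that, for sources $Y$
with density $\varphi(1+h)$:
\begin{enumerate}
\item[(R1)] $\tJ(Y)=N(c(Y))^2+o(\|h\|_\infty^2)$ as $\|h\|_\infty\to0$;
\item[(R2)] if $\|h\|_\infty<\delta$, and sources $Y_n$ with densities
bounded by a fixed multiple of $\varphi$ converge to $Y$ in distribution,
then $\tJ(Y_n)\to\tJ(Y)$.
\end{enumerate}
\end{definition}

There are three main examples.
\begin{enumerate}
\item[i.] \emph{The fastICA contrast} $\hat J(Y)=\|c(Y)\|^2$, and more
generally $N(c(Y))^2$ for any norm. The maximum norm corresponds to
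choosing, for each projection, the most responsive nonlinearity from a
finite list.

\item[ii.] \emph{The maximum entropy surrogate} $J[f_0]$ of
\citet{hyv98} and \citet{isv}, where $G$ grows at most quadratically. The
cumulant generating function of $(Z,\,Z^2-1,\,G(Z)-\Ex G(Z))$ is then
analytic near $0$, with positive definite Hessian. Its Legendre transform
at $(0,0,c)$ equals $J[f_0]$. So $J[f_0]$ is an analytic function of $c$
near $0$ with a non-degenerate minimum there, which gives (R1) and (R2).

\item[iii.] \emph{Parametric surrogate densities.} Let $f_\theta$ be
densities indexed by a compact neighbourhood of $0$ in a Euclidean space,
with $\theta=0$ giving $\varphi$. Put $\ell_\theta=\log(f_\theta/\varphi)$
and $\tJ(Y)=\sup_\theta\Ex\ell_\theta(Y)$. Suppose that $\ell_\theta(x)$
is $C^3$ in $\theta$, and that it and these derivatives are bounded by a
polynomial in $x$. Suppose also that the divergence
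$-\Ex\ell_\theta(Z)$ vanishes only at $\theta=0$, where its Hessian
$\mathcal I$ is positive definite. Then
$\Ex\ell_\theta(Z)\le-\kappa\|\theta\|^2$ for some $\kappa>0$, while
$\ip{h}{\ell_\theta}=O(\|\theta\|\|h\|_\infty)$. The maximising $\theta$
is therefore $O(\|h\|_\infty)$, and Taylor expansion gives
\[
  \tJ(Y)=\tfrac12s^\top\mathcal I^{-1}s+O(\|h\|_\infty^3),
  \qquad s=\ip{h}{\nabla_\theta\ell_\theta|_{\theta=0}}.
\]
This is (R1), with $G$ a basis of the scores modulo quadratics. Property
(R2) holds since $\{\ell_\theta\}$ is compact in $L^1(\gamma)$. For
instance, the generalised Gaussian family has $G(x)=x^2\log|x|$.
\end{enumerate}

The \emph{deflation} method maximises $\tJ(w^\top S)$ to find its first
direction. The \emph{parallel} method maximises $\sum_j\tJ((WS)_j)$ over
orthogonal matrices $W$.

\section{Validity of the Surrogates}\label{secProofs}

\subsection{Location of the global maximum}

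We need two classical facts about an infinite set $\Lambda$ of positive
integers \citep[Chapter~15]{rudin}. The first is the M\"untz--Sz\'asz
theorem. If $\sum_{k\in\Lambda}1/k=\infty$, then $1$ and the powers $a^k$,
$k\in\Lambda$, span a dense subspace of $C[0,1]$. If the sum is finite,
none of these powers lies in the closed span of the others. The second
fact is the Blaschke condition. If the sum is infinite, a bounded
holomorphic function on $\{\operatorname{Re}z>0\}$ which vanishes on
$\Lambda$ is identically zero.

\begin{lemma}\label{lemMuntz}
Suppose that some $G_i$ is not a polynomial. Then there is a set
$\Lambda$ of integers $k\ge3$, all of the same parity, such that
$g_k\ne0$ on $\Lambda$ and $\sum_{k\in\Lambda}1/k=\infty$.
\end{lemma}

\begin{proof}
Infinitely many $g_k$ are non-zero. Choose a parity which occurs
infinitely often among them, and let $\Lambda$ consist of all $k\ge3$ of
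this parity with $g_k\ne0$. The entire function
$\Ex G(t+Z)=\sum_kg_kt^k/\sqrt{k!}$ grows at most polynomially on $\R$.
The function $\Gamma(t)=\sum_{k\in\Lambda}g_kt^k/\sqrt{k!}$ is its even or
odd part, less a polynomial. Hence $\Gamma(t)=O(t^r)$ as $t\to\infty$,
for some $r\ge0$.

Suppose that $\sum_{k\in\Lambda}1/k<\infty$, and take $j\in\Lambda$ with
$j>r$. By the M\"untz--Sz\'asz and Hahn--Banach theorems, there is a
finite signed measure $\mu$ on $[0,1]$ with
$\int a^k\di\mu=\mathbf 1_{\{k=j\}}$ for $k\in\Lambda$. Then
\[
  g_jt^j/\sqrt{j!}=\int_0^1\Gamma(at)\di\mu(a)=O(t^r),
\]
which is impossible.
\end{proof}

The operator $P_a$ describes mixing with Gaussian noise, and it shrinks
every perturbation in $L^2_0$. The next lemma shows that, seen through
$G$, a perturbation may instead grow.

\begin{lemma}\label{lemPeak}
Let $\Lambda$ be as in Lemma~\ref{lemMuntz}, let $N$ be a norm on $\R^I$
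and let $0<a_1<a_0<1$. Then there is a finite sum
$u(a)=\sum_{k\in\Lambda}\beta_kg_ka^k$, with $\beta_k\in\R$, such that
\[
  N(u(a_1))>\max_{a_0\le a\le1}N(u(a)).
\]
\end{lemma}

\begin{proof}
Suppose not. Then $u\mapsto u(a_1)$ is a bounded linear map on the
subspace of $C([a_0,1];\R^I)$ formed by these sums. By the Hahn--Banach
and Riesz theorems, there is an $I\times I$ matrix $\mu$ of finite signed
measures on $[a_0,1]$ with $u(a_1)=\int\mu(\mathrm da)\,u(a)$ for all
such $u$. Define the entire functions
\[
  M(z)=\int_{a_0}^1a^z\mu(\mathrm da),\qquad
  D(z)=\det\bigl(a_1^z\,\mathrm{Id}-M(z)\bigr).
\]
Taking $u(a)=g_ka^k$ shows that $M(k)g_k=a_1^kg_k$ for $k\in\Lambda$.
Since $g_k\neq0$, the function $D$ vanishes on $\Lambda$. It is bounded
on the right half-plane, and so $D\equiv0$.

Now let $z\to-\infty$ along the real axis. Since $a/a_1\ge a_0/a_1>1$ on
$[a_0,1]$, we have $a_1^{-z}M(z)\to0$. Therefore $a_1^{-Iz}D(z)\to1$, a
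contradiction.
\end{proof}

\begin{theorem}\label{thmAnywhere}
Let $\tJ$ be a regular surrogate for which some $G_i$ is not a
polynomial. Fix $p\ge2$, a unit vector $w^*\in\R^p$, and
$\varepsilon,L>0$.
\begin{enumerate}
\item[(a)] There are independent $L$-banded sources such that every
global maximiser $w$ of $\tJ(w^\top S)$ satisfies
\[
  \bigl||w_i|-|w_i^*|\bigr|<\varepsilon,\qquad i=1,\dots,p.
\]
\item[(b)] There are independent $L$-banded sources such that every global
maximiser $W$ of $\sum_j\tJ((WS)_j)$ spreads the first source evenly over
all outputs:
\[
  \bigl||W_{j1}|-p^{-1/2}\bigr|<\varepsilon,\qquad j=1,\dots,p.
\]
\end{enumerate}
In both cases each source has negentropy $L$, and one can arrange that
$J(w^\top S)<\varepsilon$ whenever $\|w\|_\infty\le1-\varepsilon$. Parts
(a) and (b) also hold with non-Gaussian strongly log-concave sources in
place of banded ones.
\end{theorem}

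\begin{proof}
By changing signs, moving $w^*$ slightly and reducing $\varepsilon$, we
may assume that all $w_i^*>0$.

\textbf{Step 1: the linearised problem.} Apply Lemma~\ref{lemPeak} with
$a_0=\min_iw_i^*<1$ and $a_1=a_0/2$. Let $U>0$ be the maximum of $N(u)$ on
$[0,1]$, and let $b$ be the \emph{largest} point of $[0,1]$ at which it is
attained. Then $0<b<a_0$. As $u$ is even or odd, $N(u)$ is even. Put
\[
  h_i=\sum_{k\in\Lambda}\beta_k\,(b/w_i^*)^k\,\psi_k\in L^2_0,\qquad
  F(w)=\sum_i\ip{P_{w_i}h_i}{G}=\sum_iu(bw_i/w_i^*).
\]
Each argument $bw_i/w_i^*$ lies in $[-1,1]$. Hence $N(F(w))\le pU$, with
equality at $w^*$. Conversely, equality forces $N(u(b|w_i|/w_i^*))=U$ for
every $i$. By the choice of $b$, this gives $|w_i|\le w_i^*$ for every
$i$. Both vectors have unit length, so $|w_i|=w_i^*$.

Let $\mathcal C$ be the compact set of unit vectors which violate the
conclusion of (a). We have shown that
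$\sup_{\mathcal C}N(F)^2<N(F(w^*))^2$. This strict inequality is preserved
by uniformly small changes in the function $N(F)^2$.

\textbf{Step 2: sources close to the Gaussian.} Replace each $h_i$ by a
nearby non-zero element of $L^2_0$ which is a step function, or which is
smooth with compact support. Since the $P_a$ are contractions, this
changes $F$ uniformly little. Give $S_i$ the density
$\varphi(1+\tau h_i)$. By \eqref{eqLinear} and (R1),
\[
  \tau^{-2}\tJ(w^\top S)\to N(F(w))^2,\qquad J(w^\top S)\to0
\]
as $\tau\to0$, uniformly in $w$. With smooth $h_i$ and small $\tau$, this
proves (a) for strongly log-concave sources.

\textbf{Step 3: banded sources.} Take step functions $h_i$. Fix $\tau$ so
small that the strict inequality holds, $0\le1+\tau h_i\le e^L$, and every
projection satisfies the hypothesis of (R2) and has negentropy below
$\varepsilon/2$. Let $S^{(n)}$ be given by Lemma~\ref{lemBands}. If
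$w^{(n)}\to w$, then (R2) shows that $\tJ(w^{(n)\top}S^{(n)})$ and
$\tJ(w^{(n)\top}S)$ both tend to $\tJ(w^\top S)$. By compactness,
$\tJ(w^\top S^{(n)})\to\tJ(w^\top S)$ uniformly in $w$. So (a) holds for
$S^{(n)}$ when $n$ is large, and Lemma~\ref{lemBands}(c) gives the claim
about negentropy.

For (b), take $h_1$ from Step~1 with $w^*=p^{-1/2}(1,\dots,1)^\top$, and
put $h_2=\dots=h_p=0$. The linearised objective is
$\sum_jN(u(b\sqrt p\,W_{j1}))^2\le pU^2$. The first column of $W$ ranges
over all unit vectors. As in Step~1, equality holds exactly when
$|W_{j1}|=p^{-1/2}$ for all $j$. Steps~2 and~3 now apply unchanged.
\end{proof}

\begin{remark}
If $w^*=p^{-1/2}(1,\dots,1)^\top$, the $h_i$ in (a) coincide, so the
log-concave sources can be taken identically distributed. Note also that
only one $G_i$ has to be non-polynomial. Adding skewness, kurtosis or any
finite number of higher moments to $\log\cosh$ does not remove the
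failure.
\end{remark}

\subsection{Arbitrary functions of the expectations}

Theorem~\ref{thmAnywhere} uses the shape of the surrogate near $c=0$. We
now show that, when $V$ contains no polynomial beyond the quadratics, no
other shape can help. The reason is that the expectations before mixing
place no local constraint on those after mixing.

\begin{theorem}\label{thmFree}
Suppose that no non-trivial linear combination of the $G_i$ is a
polynomial. (By Assumption~\ref{asG}, this holds if they grow at most
quadratically.) Let $p\ge2$ and $L>0$. For almost every
$W\in\mathrm{SO}(p)$ there is $\delta>0$ with the following property. For
any $y_1,\dots,y_p,z_1,\dots,z_p\in\R^I$ of norm less than $\delta$, there
are independent $L$-banded sources with
\[
  c(S_i)=y_i\quad\text{and}\quad c((WS)_i)=z_i,\qquad i=1,\dots,p.
\]
\end{theorem}

\begin{proof}
Give $S_i$ the density $\varphi(1+h_i)$, with step functions
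$h_i\in L^2_0$. The $2p$ vectors in the statement are then a polynomial
function of $(h_1,\dots,h_p)$ which vanishes at $0$. By \eqref{eqLinear},
its linear part has components $\ip{h_i}{G}$ and
$\sum_i\ip{h_i}{P_{W_{ji}}G}$.

It suffices to show that this linear part is onto $\R^{2pI}$. We can then
restrict it to a finite-dimensional subspace on which it is bijective. The
inverse function theorem realises all small values with
$0\le1+h_i\le e^L$, and Lemma~\ref{lemBands}(a) makes the sources banded.

If the linear part is not onto, its image is annihilated by some vectors
$\xi_i,\eta_j\in\R^I$, not all zero. Since step functions are dense in
$L^2_0$, this means that
\begin{equation}\label{eqSystem}
  g_k^\top\xi_i+\sum_jW_{ji}^k\,g_k^\top\eta_j=0,
  \qquad i=1,\dots,p,\quad k\ge3.
\end{equation}
By hypothesis, $\{g_k:k\ge n\}$ spans $\R^I$ for every $n$. Put
$r=\binom{2I}{I}$. Choose sets $B_1,B_2$, each consisting of $I$ integers
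that are at least $2r$, such that $\max B_1<\min B_2$ and both
$(g_k)_{k\in B_1}$ and $(g_k)_{k\in B_2}$ are bases. Keep only the
equations \eqref{eqSystem} with $k\in B_1\cup B_2$. They form a square
system, whose determinant is a polynomial in $W$. As $\mathrm{SO}(p)$ is a
connected analytic manifold, it is enough to find one $W$ for which this
determinant is non-zero.

Let $E(a)$ be the $2I\times2I$ matrix with rows $(g_k^\top,a^kg_k^\top)$,
$k\in B_1\cup B_2$. Expand $\det E(a)$ along its last $I$ columns. There
are $r$ terms, each a monomial in $a$. The term belonging to the rows
$B_2$ is non-zero and has strictly the largest degree. A non-zero
polynomial with at most $r$ monomials vanishes at $a=1$ to order at most
$r-1$, by the Vandermonde determinant. Hence
\[
  \|E(a)^{-1}\|=O\bigl((1-a)^{1-r}\bigr)\quad\text{as }a\uparrow1.
\]
Take $W=e^{tA}$, where $A$ is skew-symmetric with no zero row. As $t\to0$,
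each $1-W_{ii}$ is of exact order $t^2$, and the other entries are $O(t)$.
Group the unknowns as $(\xi_i,\eta_i)$. The diagonal blocks of the system
are the $E(W_{ii})$, with inverses $O(t^{2-2r})$. The other blocks are
$O(t^{2r})$. So the system is invertible for small $t\neq0$.
\end{proof}

\begin{corollary}\label{corConstant}
Under the same hypotheses, let $\Psi\colon(\R^I)^p\to\R$ be any function
such that
\[
  \Psi\bigl(c((WS)_1),\dots,c((WS)_p)\bigr)
  \le\Psi\bigl(c(S_1),\dots,c(S_p)\bigr)
\]
for all rotations $W$ and all independent $L$-banded sources. Then $\Psi$
is constant near the origin. In particular, if $\Phi\colon\R^I\to\R$ is
any function for which $\Phi(c(Y))$ is valid, then $\Phi$ is constant near
the origin.
\end{corollary}

\begin{proof}
Theorem~\ref{thmFree} gives $\Psi(z)\le\Psi(y)$ for all small $y$ and $z$.
For the last claim, take $\Psi(y)=\max_i\Phi(y_i)$.
\end{proof}

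A contrast built from the marginal expectations of slowly growing
nonlinearities must therefore either prefer some mixtures to the sources,
or give the same value to all laws with small $c$.

\subsection{Classification of the valid families}

Call a function $\Phi\colon\R^I\to\R$ \emph{definite} if it is continuous
and $\Phi(c)>\Phi(0)$ for all $c\ne0$. Such a function registers every
departure from Gaussianity that the nonlinearities can see.

\begin{theorem}\label{thmClass}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some definite $\Phi$, the contrast $\Phi(c(Y))$ is valid.
\item[(b)] For some definite $\Phi$, we have
$\Phi\bigl(c((X+X')/\sqrt2)\bigr)\le\Phi(c(X))$ whenever $X,X'$ are
independent and identically distributed sources.
\item[(c)] $V=\spn\{\psi_k:k\in\{0,1,2\}\cup K\}$ for a set
$K\subset\{3,4,\dots\}$ such that
\begin{enumerate}
\item[(i)] the set $\{3,4,\dots\}\setminus K$ is closed under addition, and
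\item[(ii)] the set $K\cup\{2\}$ contains an even number which is at least
$\max K-3$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (i) says that $\{1,2\}\cup K$ is the set of gaps of a numerical
semigroup.

\begin{proof}
Clearly (a) implies (b).

\textbf{(b) implies (c).} Write $Y=(X+X')/\sqrt2$ and $a=2^{-1/2}$. Since
$\Phi$ is definite,
\begin{equation}\label{eqBlind}
  c(X)=0\quad\Longrightarrow\quad c(Y)=0.
\end{equation}
Let $h$ be a step function orthogonal to $V$, and let $X$ have density
$\varphi(1+\tau h)$. By \eqref{eqLinear} and \eqref{eqBlind},
$\ip{h}{P_aG}=0$. Such $h$ are dense in $V^\perp$, so $P_aV\subset V$. The
operator $P_a$ is self-adjoint, and its eigenvalues $a^k$ are simple. The
finite-dimensional invariant space $V$ is therefore spanned by Hermite
polynomials. This defines $K$, and we may take $c=(m_k)_{k\in K}$.

Let $n=\max K$, and let $q$ be the largest even element of $K\cup\{2\}$.
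Choose bounded functions $b_0,\dots,b_n$ with
$\ip{b_j}{\psi_k}=\mathbf 1_{\{j=k\}}$ for $0\le j,k\le n$. By
\eqref{eqAddition},
\begin{equation}\label{eqPair}
  m_k(Y)=2^{-k/2}\sum_{j=0}^k\binom kj^{1/2}m_j(X)\,m_{k-j}(X).
\end{equation}

Suppose that (i) fails, so that $i+j\in K$ for some $i,j\ge3$ outside $K$.
Let $X$ have density $\varphi(1+\tau b_i+\tau b_j)$ with $\tau>0$ small.
Then $c(X)=0$, but $m_{i+j}(Y)>0$ by \eqref{eqPair}. This contradicts
\eqref{eqBlind}.

Suppose that (ii) fails. Then $n$ is odd, and $i=n-q-2$ is odd and at
least~$3$. For large $R$, let $\varphi_R$ be the density of $RZ$ and put
$\mu_k=\Ex\psi_k(RZ)$. This number is zero for odd $k$, and is asymptotic
to a positive multiple of $R^k$ for even $k$. Let $X$ have density
\[
  \varphi\Bigl(1+R^{-1}b_i-R^{-q-1}\sum_{k=0}^q\mu_kb_k\Bigr)
  +R^{-q-1}\varphi_R .
\]
This function is positive for large $R$ and has integral~$1$. If
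$1\le k\le q$, or if $k\le n$ is odd, then
$m_k(X)=R^{-1}\mathbf 1_{\{k=i\}}$. Thus $X$ is a source, and $c(X)\to0$ as
$R\to\infty$. On the other hand, $m_{q+2}(X)/R$ has a positive limit.

By \eqref{eqPair}, $m_k(Y)\to0$ for $1\le k\le q$. For odd $k\le n$, the
only terms of \eqref{eqPair} that can be non-zero are positive multiples
of $m_i(X)m_{k-i}(X)$. These tend to zero if $k<n$, and to a positive
limit if $k=n$. So $c(Y)\to c^*$ for some $c^*\ne0$. By continuity
$\Phi(c^*)\le\Phi(0)$, a contradiction.

\textbf{(c) implies (a).} Take $c=(m_k)_{k\in K}$, with $n$ and $q$ as
above. For $0<\lambda<1$, put
\[
  N(c)^2=\sum_{k\in K}\lambda^{2(k-n)}c_k^2,\qquad
  \Phi=\min\{1,N^2\}.
\]
Let $\nu=\max_iN(c(S_i))$. If $\nu\ge1$, then \eqref{eqValid} is trivial,
so suppose that $\nu<1$. Below, $C$ denotes constants which depend only on
$K$.

We have $|m_k(S_i)|\le\lambda^{n-k}\nu$ for $k\in K$. In particular
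$|m_q(S_i)|\le1$, which also holds if $q=2$. As $\psi_q$ has even degree
and positive leading coefficient, it follows that $\Ex S_i^q\le C$. Hence
$|m_j(S_i)|\le C$ for all $j\le q$.

Put $s=\sum_i|w_i|^3\le1$. For $k\in K$, write \eqref{eqAddition} as
\[
  m_k(w^\top S)=\sum_iw_i^km_k(S_i)+e_k .
\]
The vector formed by the first terms has $N$-norm at most $s\nu$. A
multi-index $\alpha$ which contributes to $e_k$ has at least two non-zero
entries, each of them at least~$3$. By (ii), each entry is then at most
$k-3\le q$. By (i), at least one entry lies in $K$. Therefore
$\prod_i|m_{\alpha_i}(S_i)|\le C\lambda^{n-k+3}\nu$. Moreover, summing
over these multi-indices,
\[
  \sum_\alpha\prod_i|w_i|^{\alpha_i}
  \le C\sum_{i\ne j}w_i^2w_j^2
  =C\sum_iw_i^2(1-w_i^2)\le2C(1-s).
\]
It follows that $N(c(w^\top S))\le s\nu+C\lambda^3(1-s)\nu$. This is at
most $\nu$ once $\lambda$ is small.
\end{proof}

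\begin{remark}
Under (i), for each $0\le j\le n$ one of $j$ and $n-j$ lies in
$\{1,2\}\cup K$. Hence $n\le2I+3$, and only finitely many sets $K$ occur
for each $I$. For $I=1$ they are $\{3\}$, $\{4\}$ and $\{5\}$. For $I=2$
they are $\{3,4\}$, $\{3,5\}$, $\{3,6\}$, $\{4,5\}$ and $\{4,7\}$. The
theorem provides some valid $\Phi$ for each of these sets. It does not say
that every definite $\Phi$ is valid.
\end{remark}

\subsection{Local maxima}

Validity concerns the global maximum, whereas algorithms find local ones.
Our last result applies to general contrasts, which need not depend on
finitely many expectations.

\begin{theorem}\label{thmLocal}
Suppose that, for sources $Y$ with density $\varphi(1+h)$,
\[
  \tJ(Y)=\tJ(Z)+Q(h)+o(\|h\|_\infty^r)\quad\text{as }\|h\|_\infty\to0,
\]
where $Q$ is a non-zero continuous homogeneous polynomial of degree
$r\ge1$ on $L^2_0$. Suppose that $Q$ is not a multiple of
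$\ip{h}{\psi_k}^r$ for any $k$. Then there are independent strongly
log-concave sources $S_1,S_2$ and numbers $0<t_1<t_0<t_2<1$ such that
$Y_t=\sqrt t\,S_1+\sqrt{1-t}\,S_2$ satisfies
\[
  \tJ(Y_{t_0})>\max\{\tJ(Y_{t_1}),\tJ(Y_{t_2})\}.
\]
\end{theorem}

\begin{proof}
By continuity of $Q$, there is an $n$ such that its restriction to
$\mathcal P=\spn\{\psi_3,\dots,\psi_n\}$ depends on two different Hermite
coordinates $j$ and $k$. The two partial derivatives are non-zero
polynomials, and hence so is their product. We can therefore choose
$f\in\mathcal P$ such that $\ell=\mathrm dQ(f)$ satisfies
$\ell(\psi_j)\ell(\psi_k)\neq0$.

Define an invertible operator on $\mathcal P$ by $B\psi_l=(l/2)\psi_l$, so
that $P_{\sqrt t}=t^B$. Put
$y=\sigma\bigl(\psi_j/\ell(\psi_j)-\psi_k/\ell(\psi_k)\bigr)$. Then
$\ell(y)=0$ and $\ell((B-1)y)=\sigma(j-k)/2$. For small $\sigma$ of the
appropriate sign,
\begin{equation}\label{eqNegative}
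  \mathrm d^2Q(f)[y,y]+\ell((B-1)y)<0 .
\end{equation}
For $t_0\in(0,1)$ and $s_0=1-t_0$, define
\[
  h_1=t_0^{-B}(t_0f+B^{-1}y),\qquad h_2=s_0^{-B}(s_0f-B^{-1}y),
\]
and let $F(t)=t^Bh_1+(1-t)^Bh_2$. Differentiating gives
\[
  F(t_0)=f,\qquad F'(t_0)=\frac{y}{t_0s_0},\qquad
  F''(t_0)=\frac{B(B-1)f}{t_0s_0}+\frac{(s_0-t_0)(B-1)y}{(t_0s_0)^2}.
\]
Thus $R=Q\circ F$ satisfies $R'(t_0)=0$ and
\[
  (t_0s_0)^2R''(t_0)=\mathrm d^2Q(f)[y,y]+(s_0-t_0)\,\ell((B-1)y)
     +t_0s_0\,\ell(B(B-1)f).
\]
By \eqref{eqNegative}, this is negative for small $t_0$. Then
$R(t_0)>\max\{R(t_1),R(t_2)\}$ for some $t_1<t_0<t_2$ in $(0,1)$.

This inequality survives when $h_1,h_2$ are replaced by nearby smooth
compactly supported elements of $L^2_0$, with
$F(t)=P_{\sqrt t}h_1+P_{\sqrt{1-t}}h_2$. Give $S_i$ the density
$\varphi(1+\tau h_i)$. By \eqref{eqLinear},
$\tJ(Y_t)=\tJ(Z)+\tau^rR(t)+o(\tau^r)$, and the claim follows for small
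$\tau>0$.
\end{proof}

To first order, $\ip{h}{\psi_k}$ is a multiple of the $k$-th cumulant. So
a contrast which responds to two different cumulants at leading order
necessarily has spurious local maxima. This includes the moment index of
\citet{jones}, and negentropy itself, for which $Q(h)=\ip hh/2$.

\begin{corollary}\label{corThree}
Call a local maximum of $w\mapsto\|c(w^\top S)\|^2$ spurious if its value
is positive and $w$ has at least two non-zero entries. There are no
spurious local maxima, for any $p$ and any sources, if and only if $I=1$
and $G_1$ is one of
\[
  x^3,\qquad x^4,\qquad x^5-10x^3,
\]
up to a non-zero factor and the addition of a quadratic.
\end{corollary}

\begin{proof}
The quadratic form $Q(h)=\|\ip hG\|^2$ has rank $I$. If there are no
spurious maxima, Theorem~\ref{thmLocal} forces $I=1$ and
$V=\spn\{1,x,x^2,\psi_k\}$ for some $k\ge3$. If $k\ge6$, then $K=\{k\}$
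violates condition (i) of Theorem~\ref{thmClass}. The proof of that
theorem gives sources with $c(\pm S_i)=0$ and a mixture with $c\ne0$, so
the global maximum is spurious. Hence $k\le5$.

The converse is the argument of \citet{delfosse}. For $k\in\{3,4,5\}$,
equation \eqref{eqAddition} gives $m_k(w^\top S)=\sum_iw_i^km_k(S_i)$. At
a critical point with value $v\neq0$, the Lagrange condition gives
$w_i^km_k(S_i)=vw_i^2$. So all terms with $w_i\ne0$ have the sign of $v$.
If there are two such terms, then $|m_k(w^\top S)|$ is strictly convex
along a transfer of mass between the corresponding $w_i^2$. The point is
then not a local maximum.
\end{proof}

\section{Example}\label{secExample}

Implementations of fastICA do not search for the global maximum. They run
the iteration
\begin{equation}\label{eqIteration}
  w\mapsto\frac{T(w)}{\|T(w)\|},\qquad
  T(w)=\Ex\bigl[S\,G'(w^\top S)\bigr]-\Ex\bigl[G''(w^\top S)\bigr]w,
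\end{equation}
from a random starting point. One might hope that this finds a source even
when the global maximum is misplaced. The following example, which covers
both standard nonlinearities, shows that it need not.

\begin{proposition}\label{propIteration}
Let $I=1$, and let $G$ be an even, non-polynomial $C^3$ function whose
first three derivatives grow at most polynomially. Let $p\ge2$, let $w^*$
be a unit vector with positive entries, and let $L>0$ and
$0<\varepsilon<\min_iw_i^*/2$. Then there are independent $L$-banded
sources with the following property. From every starting point $w$ with
$\min_i|w_i|\ge\varepsilon$, the iteration \eqref{eqIteration} converges to
a point within distance $\varepsilon$ of $(\sgn(w_i)\,w_i^*)_{i=1}^p$. The
same holds with strongly log-concave sources.
\end{proposition}

\begin{proof}
Give $S_i$ the density $\varphi(1+\tau h_i)$. On the unit sphere, $T$ is a
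polynomial in $\tau$ whose coefficients are $C^1$ functions of $w$. The
constant coefficient vanishes, by Gaussian integration by parts. The
linear coefficient $T_1$ depends continuously, in the $C^1$ norm, on
$(h_1,\dots,h_p)\in(L^2_0)^p$. For polynomial $h_i$, another integration by
parts gives
\[
  T_1(w)_i=\ip{P_{w_i}h_i'}{G'}=u_i'(w_i),\qquad
  u_i(a)=\sum_k\ip{h_i}{\psi_k}\,g_k\,a^k .
\]

Let $v_i$ be an odd $C^1$ function which vanishes near $0$ and equals
$w_i^*$ on $[\varepsilon/2,1]$. Since $G$ is even, the set $\Lambda$ of
Lemma~\ref{lemMuntz} consists of even integers $k\ge4$. By the
M\"untz--Sz\'asz theorem, $v_i'$ is a uniform limit on $[0,1]$ of linear
combinations of the powers $a^{k-2}$, $k\in\Lambda$. We can thus choose
polynomials $h_i$ for which $u_i'$ is as close as we wish to $v_i$ in
$C^1[-1,1]$. Replace the $h_i$ by nearby step functions, or smooth
compactly supported functions, in $L^2_0$, and take $\tau>0$ small.

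On the set $\{\min_i|w_i|\ge\varepsilon\}$, the map \eqref{eqIteration} is
now as close as we wish, in $C^1$, to the locally constant map
$w\mapsto(\sgn(w_i)w_i^*)_i$. It therefore sends each of the $2^p$ pieces
of this set into a small closed spherical cap inside that piece, and it is
a contraction of the cap. This proves convergence.

Finally, the integrands which define $T(w)$ and its derivative form a
compact subset of $L^1(\gamma^{\otimes p})$ as $w$ varies. By the remark
after Lemma~\ref{lemBands}, we can pass from step densities to banded
sources with an arbitrarily small change of $T$ in $C^1$.
\end{proof}

For fixed $p$, a uniformly random starting point satisfies
$\min_i|w_i|\ge\varepsilon$ with probability tending to~$1$ as
$\varepsilon\to0$. Take $p=2$, $w^*=(1,1)^\top/\sqrt2$ and $L$ large. We
obtain banded data, with an arbitrarily large negentropy along each axis,
on which fastICA converges to a near-diagonal direction with probability as
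close to~$1$ as we like.

\section{Conclusions}\label{secConclusions}

The failure observed by \citet{isv} cannot be cured by choosing other
slowly growing nonlinearities, by using finitely many more of them, or by
computing the maximum entropy surrogate exactly. Among definite contrasts
based on finitely many expectations, validity for all sources forces
polynomial nonlinearities, with their sensitivity to outliers. If a
fastICA contrast is also to have no spurious local maxima, only the third,
fourth and fifth cumulants remain.

These are worst-case statements about population contrasts. Our
constructions make $c$ small, and we do not estimate the sample size at
which the misplaced maximum becomes visible. The results do not say that
fastICA fails for typical sources.

They also indicate where a fast and universally valid method must be
sought. It may use infinitely many features of each projection, as the
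Wasserstein contrast of \citet{jha} and \citet{laplante} does. It may test
the joint dependence of the outputs, as in \citet{kumar}. Or it may use a
parametric family outside the scope of Theorem~\ref{thmAnywhere}, that is,
one which is irregular at the Gaussian or whose scores there are all
polynomials. We have not classified the valid families of this last kind.

\end{document}
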